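# Forging a Random Graph Model by Selecting Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network models are often fitted after many nodes have been discarded, which is known to bias the estimates. We ask when such selection also leaves no trace, so that the $m$ nodes kept from an $n$-node network of one model are indistinguishable from an unselected sample of another. For sparse models with independent, identically distributed dyads and bounded likelihood ratios, we show that the population size needed is $(1+o(1))me^{\kappa-1}$, where $\kappa\to\infty$ is the Kullback–Leibler divergence per retained node. For an arbitrary target law we determine it up to a factor of order $\log m$, and this factor cannot be removed in general. It follows that selecting nodes from an Erdős–Rényi graph can produce a stochastic block model with signal-to-noise ratio up to $4\log(n/m)$. It also follows that a confidence interval for a covariate effect, if it is to be valid under unknown selection, must replace the normal quantile by $\{2\log\binom nm\}^{1/2}$. When $m=o(n)$, no procedure improves on this constant.

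**Keywords:** Data-selective inference; Planted models; Rejection sampling; Sparse networks; Stochastic block model.

## 1 Introduction

The network that a statistician analyzes is frequently only part of the network that was collected. Yan et al. (2019) worked with 63 of the 71 lawyers in a friendship network, and one of the coauthorship networks of Ji & Jin (2016) keeps 236 of 3607 statisticians. In both cases the links decided which nodes stayed. Stein & Leng (2021, 2022) call this *data-selective inference*. They proved that keeping the giant component of a sparse Erdős–Rényi graph inflates the estimated link probability, and warned that selection might create signal. For fitting all the nodes of a directed network they proposed the sparse random graph model (SRGM),

$$\operatorname{logit}\mathbb P(A_{ij}=1\mid Z_{ij})=\alpha_i+\beta_j+\mu+\gamma^TZ_{ij},\tag{1}$$

in which links are independent given the covariates $Z_{ij}$.

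The giant component, however, gives itself away. It has no isolated nodes, while an Erdős–Rényi graph of the same density has many. A reader who checked the fit of the model would notice. One may hope that this is typical, and that any selection strong enough to change a conclusion also spoils the fit. This leads to our question:

> *Which models can be produced from a given model by deleting nodes, so faithfully that no test can tell?*

Let $G$ be an $n$-node network from a population model $P$. A *selection rule* is a possibly randomized function of $G$ that returns a set $S$ of $m$ nodes. The induced network $G[S]$ is reported with its nodes in random order, and no link or covariate is altered. For a target law $Q_m$ on $m$-node networks, define

$$\Delta=\inf_{\text{rules}}\ \mathrm{TV}\big(\text{law of }G[S],\,Q_m\big),$$

where TV is total variation distance. If $\Delta\to0$, we say that the target can be *forged*. Every estimator, test and diagnostic then behaves as it would on a real sample from the target.

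For independent observations there is little room for forgery. Suppose that $m$ out of $n\le m\log m$ standard normal variables are kept. They cannot pass for a sample from $N(c,1)$ with fixed $c>0$, because their maximum is too small. Networks turn out to be different. In the models below, a divergence of about $\log(n/m)$ per node can be hidden, however slowly $n/m$ grows.

### 1.1 Data-selective inference can produce communities

We first illustrate the answer with the two models that Stein & Leng used to exhibit selection bias. The target is the symmetric stochastic block model on $m$ nodes. Its labels are independent and uniform on $\{-1,1\}$, and its link probabilities are $a/m$ within and $b/m$ between communities, with $a\neq b$. The population is the Erdős–Rényi graph on $n$ nodes with link probability $p=(a+b)/(2m)$.

**Proposition 1.** *Suppose $m\to\infty$, $n/m\to\infty$ and $p\to0$. Fix $\epsilon\in(0,1)$ and let*

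$$\kappa=\frac14\Big(a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\Big).$$

*If $\kappa\le(1-\epsilon)\log(n/m)$, then $\Delta\to0$. If $\kappa\ge(1+\epsilon)\log(n/m)$, then $\Delta\to1$, even when the labels are not reported.*

When $(a-b)/(a+b)\to0$ we have $4\kappa\sim(a-b)^2/\{2(a+b)\}$, which is the usual signal-to-noise ratio. Communities can be recovered consistently once this ratio diverges (Abbe 2018). Thus a graph with no communities can yield a subgraph in which the block model fits by every criterion and the communities are sharply determined.

### 1.2 Previous work and contributions

Auerbach et al. (2026) construct simultaneous confidence intervals for link densities between selected groups of non-vanishing relative size. They allow very general link probabilities. Their widths are optimal up to a constant among simultaneous intervals that contain the observed density. Acharya et al. (2022) estimate the Erdős–Rényi parameter when some nodes are corrupted, but their adversary may rewire links. Neither paper determines which laws deletion alone can produce.

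The closest mathematical results concern the detection of a planted dense subgraph (Butucea & Ingster 2013, Arias-Castro & Verzelen 2014). An undetectable planting yields a selection rule by posterior sampling. In this way the lower bounds of Arias-Castro & Verzelen show that a denser Erdős–Rényi model can be forged when the divergence per node is below $(1-\epsilon)\log(n/m)$. They reach this level only for $m$ up to about $n^{3/4}$, beyond which the degrees expose their plantings. When the target is the empty graph, our question asks for the independence number, and Theorem 1 below reduces to the estimate of Frieze (1990).

We borrow several ideas. Passing between planted and null models is the planting method of Achlioptas & Coja-Oghlan (2008). The centred planting of Section 2 is related to the weighting of Dani & Moore (2011) and to the spiked matrix models of Banks et al. (2018). Conditioning a second moment on the noise appears in Perry et al. (2020). Theorem 2 is a network version of the spread lemma (Alweiss et al. 2021, Frankston et al. 2021), and its proof adapts the posterior resampling argument of Mossel et al. (2022). The adaptation is needed because we add nodes, whereas the randomness sits on pairs of nodes.

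**Main contributions.**

- Theorem 1 locates the population size needed for forgery up to a factor $1+o(1)$. It covers directed links and covariates, and it has no restriction such as $m\le n^{3/4}$.
- Theorem 2 treats every exchangeable target, including those with dependent links, up to a logarithmic factor. This gives a threshold for models with degree heterogeneity.
- Theorem 3 gives the optimal length, with its constant, of a confidence interval under unknown selection. The lower bound applies to all procedures.

### 1.3 Notation and the plan

Write $[n]=\{1,\dots,n\}$, $[n]_k=n(n-1)\cdots(n-k+1)$, $L=n/m$ and $\tau=m/(n-m)$. We assume $n>m$. All limits have $m\to\infty$, and the models may vary along the sequence. The letters $C$ and $c$ denote positive constants whose values can change.

A network has an attribute $x_i$ for each node and a value $y_{ij}$ for each ordered pair of nodes, both in standard Borel spaces. In a *dyadic model* $P$, the attributes are i.i.d. Given the attributes, the dyads $(y_{ij},y_{ji})$, $i<j$, are independent with laws $P(\cdot\mid x_i,x_j)$, and exchanging $x_i$ and $x_j$ exchanges the two coordinates. We write $P_k$ for the law on $k$ nodes, and call the model *homogeneous* if there are no attributes.

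Model (1) with i.i.d. covariates and i.i.d. pairs $(\alpha_i,\beta_i)$ is dyadic, with $x_i=(\alpha_i,\beta_i)$ and $y_{ij}=(A_{ij},Z_{ij})$. It is homogeneous when $\alpha=\beta=0$. Our upper bounds on $\Delta$ remain valid when attributes are unobserved, since a rule can draw them from their conditional law given the data. Apart from Proposition 1, our lower bounds treat attributes as reported.

Section 2 constructs a selection rule, Section 3 states the theory, and Section 4 concludes. The proofs are in the Supplementary Materials.

## 2 Selection

Let $P$ and $Q$ be dyadic models with the same attribute law and with $Q(\cdot\mid x_i,x_j)\ll P(\cdot\mid x_i,x_j)$. Let $r_{ij}$ be the likelihood ratio of dyad $\{i,j\}$, and set

$$\ell_{ij}=\log r_{ij},\qquad d_{ij}=\mathbb E_Q[\ell_{ij}\mid x],\qquad \chi^2_{ij}=\mathbb E_P[(r_{ij}-1)^2\mid x].$$

For a node set $U$, let $\ell(U)$ and $d(U)$ be the sums of $\ell_{ij}$ and $d_{ij}$ over the dyads inside $U$.

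A first idea is to choose $S$ with probability proportional to $e^{\ell(S)}$. This is the posterior for a copy of $Q$ planted in $P$. When $m$ is large, however, such a copy visibly changes the whole network, and the posterior is no longer calibrated. We therefore offset the copy by a small change in the other dyads. Let $v_i^S=1$ for $i\in S$ and $v_i^S=-\tau$ otherwise, so that $\sum_iv_i^S=0$. Define

$$f_S=\prod_{i<j}\big\{1+v_i^Sv_j^S(r_{ij}-1)\big\},\qquad \Lambda=\binom nm^{-1}\sum_{|S|=m}f_S.\tag{2}$$

Our rule selects $S$ with probability proportional to $f_S$, and arbitrarily if $\Lambda=0$.

**Lemma 2.** *Suppose all factors in (2) are nonnegative. Then $\Delta\le\frac12\mathbb E_P|\Lambda-1|$. If also $\chi^2_{ij}=\chi^2$ does not depend on the attributes, then for $|S\cap S'|=k$,*

$$\mathbb E_P[f_Sf_{S'}]\le\exp\Big\{\tfrac12\chi^2(1+\tau)^4\big(k-m^2/n\big)^2\Big\}.\tag{3}$$

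The offset centres the overlap $k$ at its mean $m^2/n$. This is what allows $m$ to be large.

## 3 Theory

**Assumption 1.** The models $P$ and $Q$ are as in Section 2, and $r_{ij}\le R$ for a fixed constant $R\geq 1$.

This holds in (1) when the covariates are bounded and the two models differ by a bounded change in $(\mu,\gamma)$. It requires no lower bound on the link probabilities.

### 3.1 A sharp threshold

For homogeneous models $d_{ij}=d$ is a constant, and the divergence of $Q_m$ from $P_m$ per node is $\kappa=(m-1)d/2$.

**Theorem 1.** *Let $P$ and $Q$ be homogeneous and satisfy Assumption 1. Suppose $\kappa\to\infty$ and $d\to0$. For every fixed $\epsilon\in(0,1)$,*

$$\Delta\to0\ \text{ if }\ n\ge(1+\epsilon)\,me^{\kappa-1},\qquad\quad \Delta\to1\ \text{ if }\ n\le(1-\epsilon)\,me^{\kappa-1}.$$

The condition $d\to0$ holds for sparse versions of (1). The threshold can also be written as

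$$\mathrm{KL}(Q_m\|P_m)=\log\binom nm+o(m).$$

Importance sampling needs about $e^{\mathrm{KL}}$ independent proposals (Chatterjee & Diaconis 2018). Theorem 1 says that the $\binom nm$ heavily overlapping subnetworks of one network serve equally well.

The same rule gives a finite-sample bound when a fixed fraction of the nodes is removed.

**Proposition 3.** *Suppose $\chi^2_{ij}=\chi^2$, $\max(1,\tau^2)|r_{ij}-1|\le1$, and*

$$u:=\tfrac14\chi^2(1+\tau)^4\min(m,n-m)<1.$$

*Then $\Delta\le\frac12\{(1-u)^{-1/2}-1\}^{1/2}$.*

For instance, removing one percent of the nodes can hide any uniformly small change with $\chi^2=o(1/n)$. Without selection, such a change is detectable as soon as $\chi^2\gg1/n^2$.

### 3.2 Arbitrary targets

Now let the target be any exchangeable law $Q=Q_m$ on $m$-node networks, and let $Q_k$ be its marginal on $k$ nodes. Define $K(Q)\in[1,\infty]$ as the least $K$ such that

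$$Q_k\le K^kP_k\quad\text{as measures, for all }k=1,\dots,m.$$

This is the network counterpart of the envelope constant in rejection sampling.

**Theorem 2.** *Let $P$ be any dyadic model.*

1. *If a selection rule produces the law $Q$ from $n$ nodes, then $n\ge mK(Q)/e$.*
2. *If $\delta\in(0,1)$ and $n\ge65\,mK(Q)(\log_2m+4\delta^{-2})$, then $\Delta\le\delta$.*

Let $K_\delta$ be the infimum of $K(Q')$ over exchangeable $Q'$ within distance $\delta$ of $Q$. Then $\Delta<\delta$ requires $n\ge mK_\delta/e$, while $n>65mK_\delta(\log_2m+4\delta^{-2})$ gives $\Delta\le2\delta$.

The logarithm is necessary. Take no links and attributes uniform on $[m]$, and let $Q$ be a uniformly random arrangement of all $m$ attribute values. Then $K(Q)\le e$. But if $n\le(1-\epsilon)m\log m$, the population misses some value with probability tending to one, so $\Delta\to1$.

Under degree heterogeneity, the cost of forgery is set by the group of nodes that carries the most information per node. Define

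$$\kappa_*=\max_{\emptyset\ne U\subseteq[m]}d(U)/|U|,$$

which is a function of $m$ independent attributes.

**Corollary 4.** *Let Assumption 1 hold, with $md_{ij}\le C\log L$ for all attribute values and $\log L/\log\log m\to\infty$. Fix $\epsilon\in(0,1)$. If $\kappa_*\le(1-\epsilon)\log L$ with probability tending to one, then $\Delta\to0$. If $\kappa_*\ge(1+\epsilon)\log L$ with probability tending to one, then $\Delta\to1$.*

### 3.3 Inference

Consider (1) with $\alpha=\beta=0$ and parameter $\xi=(\mu,\gamma^T)^T$. Lower bounds for this submodel also apply to the full SRGM. The statistician sees $G[S]$ and knows $n$, but does not know the rule. Put $h=\log\binom nm$.

**Assumption 2.** The $Z_{ij}$ are i.i.d. from a fixed bounded distribution with nonsingular covariance matrix. The parameter sequence $\xi_0$ has $\gamma_0$ bounded, $\mu_0$ bounded above, and $h=o(m^2e^{\mu_0})$.

When $L\to\infty$, the last condition says that the expected degree among $m$ nodes grows faster than $\log L$. Let $I$ be the Fisher information of an unselected $m$-node network at $\xi_0$, and let $\mathrm{se}_k=(I^{-1})_{kk}^{1/2}$. Let $\hat\xi_k$ and $\widehat{\mathrm{se}}_k$ be the estimate and standard error from ordinary logistic regression on $G[S]$.

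Call an interval for $\xi_k$ *valid at level $1-\delta$* if its coverage is at least $1-\delta-o(1)$ along every sequence of rules and every parameter sequence satisfying Assumption 2.

**Theorem 3.** *Let Assumption 2 hold, and fix $\epsilon\in(0,1)$ and $\delta\in(0,1/3)$.*

1. *Under any sequence of rules, $\widehat{\mathrm{se}}_k/\mathrm{se}_k\to1$ in probability, and the interval*
$$\hat\xi_k\pm(1+\epsilon)\sqrt{2h}\ \widehat{\mathrm{se}}_k$$
*covers $\xi_{0,k}$ with probability tending to one.*
2. *Suppose $n/m\to\infty$, and the nodes are in fact sampled uniformly at random. Every interval valid at level $1-\delta$ has half-length at least $(1-\epsilon)\sqrt{2h}\,\mathrm{se}_k$ with probability at least $1-2\delta-o(1)$.*
3. *If instead $m/n$ tends to a limit in $(0,1)$, the half-length is at least $c\sqrt h\,\mathrm{se}_k$ with probability at least $1-3\delta-o(1)$, for some $c>0$.*

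Parts 2 and 3 hold when the sample is clean. Hence no goodness-of-fit check can justify a shorter interval. To give a sense of scale, $\sqrt{2h}$ is about 42 for $n=3607$ and $m=236$. This figure concerns an unknown rule and says nothing against a particular analysis whose rule was disclosed.

## 4 Conclusion

Deleting nodes can replace one network model by another without leaving evidence in the reported data, and we have determined how large the change can be. A good fit is therefore no defence of data-selective inference. To obtain intervals of the usual length, one needs the discarded data or information about how the nodes were chosen.

Two questions remain open. When a fixed fraction of the nodes is retained, we have found the order of the forgeable effect but not its constant. Our rules also involve exponentially many subsets, and we do not know how much of their range can be reached in polynomial time.

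## References

Abbe, E. (2018), 'Community detection and stochastic block models: recent developments', *Journal of Machine Learning Research* **18**, 1–86.

Acharya, J., Jain, A., Kamath, G., Suresh, A. T. & Zhang, H. (2022), 'Robust estimation for random graphs', *Conference on Learning Theory*. arXiv:2111.05320.

Achlioptas, D. & Coja-Oghlan, A. (2008), 'Algorithmic barriers from phase transitions', *Proceedings of the 49th FOCS*, 793–802.

Alweiss, R., Lovett, S., Wu, K. & Zhang, J. (2021), 'Improved bounds for the sunflower lemma', *Annals of Mathematics* **194**, 795–815.

Arias-Castro, E. & Verzelen, N. (2014), 'Community detection in dense random networks', *Annals of Statistics* **42**, 940–969.

Auerbach, E., Auerbach, J. & McKenzie, S. (2026), 'Post-selection inference for network structure'. arXiv:2607.00312.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. & Xu, J. (2018), 'Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization', *IEEE Transactions on Information Theory* **64**, 4872–4894.

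Butucea, C. & Ingster, Y. I. (2013), 'Detection of a sparse submatrix of a high-dimensional noisy matrix', *Bernoulli* **19**, 2652–2688.

Chatterjee, S. & Diaconis, P. (2018), 'The sample size required in importance sampling', *Annals of Applied Probability* **28**, 1099–1135.

Dani, V. & Moore, C. (2011), 'Independent sets in random graphs from the weighted second moment method', *Proceedings of APPROX–RANDOM*, 472–482.

Frankston, K., Kahn, J., Narayanan, B. & Park, J. (2021), 'Thresholds versus fractional expectation-thresholds', *Annals of Mathematics* **194**, 475–495.

Frieze, A. M. (1990), 'On the independence number of random graphs', *Discrete Mathematics* **81**, 171–175.

Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *Journal of the American Statistical Association* **58**, 13–30.

Ji, P. & Jin, J. (2016), 'Coauthorship and citation networks for statisticians', *Annals of Applied Statistics* **10**, 1779–1812.

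Mossel, E., Niles-Weed, J., Sun, N. & Zadik, I. (2022), 'A second moment proof of the spread lemma'. arXiv:2209.11347.

Perry, A., Wein, A. S. & Bandeira, A. S. (2020), 'Statistical limits of spiked tensor models', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **56**, 230–264.

Stein, S. & Leng, C. (2021), 'A sparse random graph model for sparse directed networks'. Preprint.

Stein, S. & Leng, C. (2022), 'Fallacy of data-selective inference in modelling networks', *Stat* **11**.

Yan, T., Jiang, B., Fienberg, S. E. & Leng, C. (2019), 'Statistical inference in a directed network model with covariates', *Journal of the American Statistical Association* **114**, 857–868.

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Tails of the log-likelihood ratio

**Lemma 5.** *Under Assumption 1, conditionally on the attributes, each dyad satisfies*

$$\chi_{ij}^2\le2Rd_{ij},\qquad \mathbb E_Q\ell_{ij}^2\le2(1+\log R)d_{ij}.$$

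*If $\ell_E$ and $d_E$ are the sums of $\ell_{ij}$ and $d_{ij}$ over a set $E$ of dyads, then for $t>0$, again conditionally on the attributes,*

$$Q\{\ell_E\ge(1+s)R^sd_E+t/s\}\le e^{-t}\qquad(s>0),\tag{4}$$

$$Q\{\ell_E\le(1-s)R^{-s}d_E-t/s\}\le e^{-t}\qquad(0<s<1).\tag{5}$$

*Proof.* Drop the subscripts and let $\varphi(r)=r\log r-r+1$. Then $\varphi''(r)=1/r$ and $\mathbb E_P\varphi(r)=d$. Suppose $g$ is continuous on $[0,R]$ and $g''(r)\le B/r$ on $(0,R]$, for a real number $B$. Then $B\varphi-g$ is convex. Since $\mathbb E_Pr=1$, Jensen's inequality gives $\mathbb E_Pg(r)\le g(1)+Bd$.

The choices $g=(r-1)^2$ and $g=r\log^2r$ give the first two claims. The choices $g=r^{1+s}$ and $g=r^{1-s}$ give

$$\mathbb E_Qe^{s\ell}\le1+s(1+s)R^sd,\qquad \mathbb E_Qe^{-s\ell}\le1-s(1-s)R^{-s}d.$$

Independence, the bound $1+z\le e^z$ and Markov's inequality now yield (4) and (5). ∎

For union bounds over subsets of $[m]$ we use $t_k=2k\log(em/k)$, with $t_0=0$. By dominated convergence,

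$$\sum_{k=1}^m\binom mke^{-t_k}\le\sum_{k=1}^m\Big(\frac k{em}\Big)^k\to0.\tag{6}$$

### A.2 Proofs of Lemma 2 and Proposition 3

*Proof of Lemma 2.* Given the attributes, the factors of $f_S$ are independent under $P$ and have mean one. So $f_S$ is a probability density with respect to $P_n$.

Consider the planted experiment in which $S$ is uniform and $G$ has density $f_S$. The factors inside $S$ equal $r_{ij}$, so $G[S]$ has law exactly $Q_m$. In this experiment $G$ has marginal density $\Lambda$, and the conditional law of $S$ given $G$ is our rule. The joint law of $(G,S)$ is therefore at distance $\frac12\mathbb E_P|\Lambda-1|$ from the one obtained by applying the rule to $G\sim P_n$. This proves the first claim.

Put $w_i=v_i^Sv_i^{S'}$. Conditional independence gives

$$\mathbb E_P[f_Sf_{S'}]=\prod_{i<j}(1+\chi^2w_iw_j).$$

Each factor is the mean of a nonnegative variable. Hence the product is at most $\exp(\chi^2\sum_{i<j}w_iw_j)\le\exp\{\chi^2(\sum_iw_i)^2/2\}$. Finally,

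$$\sum_iw_i=k-2\tau(m-k)+\tau^2(n-2m+k)=(1+\tau)^2(k-m^2/n).\tag{7}$$

This proves (3). ∎

From now on, $J=|S\cap S'|$ denotes the overlap of two independent uniform $m$-subsets of $[n]$. It is hypergeometric, with mean $\bar k=m^2/n$ and variance at most $\bar k$. A union bound gives

$$\mathbb P(J=k)\le\binom mk\frac{[m]_k}{[n]_k}\le\Big(\frac{em}{kL}\Big)^k.\tag{8}$$

By Theorem 4 of Hoeffding (1963), a convex function of a sample sum has no larger mean under sampling without replacement than with replacement. So Hoeffding's lemma and Bernstein's inequality apply to $J$.

*Proof of Proposition 3.* The hypothesis makes the factors in (2) nonnegative. We can compute $J$ from either $S'$ or its complement, so $J-\bar k$ is sub-Gaussian with variance proxy $\sigma^2=\min(m,n-m)/4$. For an independent standard normal variable $N$ and $0\le\lambda<\sigma^{-2}$,

$$\mathbb Ee^{\lambda(J-\bar k)^2/2}=\mathbb Ee^{\sqrt\lambda N(J-\bar k)}\le\mathbb Ee^{\lambda\sigma^2N^2/2}=(1-\lambda\sigma^2)^{-1/2}.$$

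Together with (3), this gives $\mathbb E_P\Lambda^2\le(1-u)^{-1/2}$. Since $\mathbb E_P\Lambda=1$, Lemma 2 and the Cauchy–Schwarz inequality finish the proof. ∎

### A.3 A truncated second moment

**Lemma 6.** *Let Assumption 1 hold with $\chi^2_{ij}=\chi^2>0$. Suppose $\chi^2\to0$, $\tau\to0$ and $\zeta:=\tau m\chi^2\to0$. Put $k_0=1/(12\chi^2)$. Suppose there are numbers $\Gamma_k$, for $k_0<k\le m$, such that*

- *the event $\mathcal E=\{e^{\ell(U)}\le\Gamma_{|U|}\text{ for all }U\subseteq[m]\text{ with }|U|>k_0\}$ has $Q_m(\mathcal E)\to1$;*
- *$\Gamma_k\,\mathbb P(J=k)\le e^{-ck}$ for all $k_0<k\le m$ and some fixed $c>0$.*

*Then $\Delta\to0$.*

*Proof.* Since $\tau\to0$ and $0\le r_{ij}\le R$, the factors in (2) are eventually nonnegative. Let $\tilde f_S=f_S\mathbf 1\{G[S]\in\mathcal E\}$, and let $\tilde\Lambda$ be the average of the $\tilde f_S$. Then $\tilde\Lambda\le\Lambda$ and $\mathbb E_P\tilde\Lambda=Q_m(\mathcal E)\to1$. By Lemma 2 it suffices to show that $\mathbb E_P\tilde\Lambda^2\le1+o(1)$. We split this second moment according to the overlap.

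*Small overlaps.* Let $Y=\chi^2(J-\bar k)^2\mathbf 1\{J\le k_0\}$. Eventually $(1+\tau)^4\le2$, so by (3) the overlaps $J\le k_0$ contribute at most $\mathbb Ee^Y$.

We have $\chi^2\bar k\le\zeta$. Hence $\mathbb EY\to0$, and eventually $\bar k\le k_0$. For $0\le z\le k_0$, Bernstein's inequality gives

$$\mathbb P(|J-\bar k|\ge z)\le2\exp\Big(-\frac{z^2}{2\bar k+2z/3}\Big)\le2e^{-4\chi^2z^2}.$$

Since $|J-\bar k|\le k_0$ when $J\le k_0$, it follows that $\mathbb P(Y\ge y)\le2e^{-4y}$ for all $y>0$. Thus $e^Y$ is uniformly integrable and $\mathbb Ee^Y\to1$.

*Large overlaps.* Let $U=S\cap S'$ have size $k>k_0$. When $G[S']\in\mathcal E$, the factors of $f_{S'}$ inside $U$ have product at most $\Gamma_k$. We use this bound, drop the indicators and integrate. The factors of $f_S$ inside $U$ integrate to one, so

$$\mathbb E_P[\tilde f_S\tilde f_{S'}]\le\Gamma_k\prod_{\{i,j\}\not\subseteq U}(1+\chi^2w_iw_j)\le\Gamma_k\exp\{\chi^2(k\omega+\omega^2/2)\},$$

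where $\omega=\sum_{i\notin U}w_i$. By (7), $\omega=k(2\tau+\tau^2)-\tau(1+\tau)m$, and so $|\omega|\le3\tau m$ once $\tau\le1$. The exponent is therefore at most $3\zeta k+54\zeta^2k_0=o(k)$.

The large overlaps thus contribute at most $\sum_{k>k_0}e^{-ck/2}$. This tends to zero because $k_0\to\infty$. ∎

### A.4 Completing the proof

By Lemma 5, $\ell([m])$ has mean $m\kappa$ and variance $O(m\kappa)$ under $Q_m$. Since $d\to0$, we have $\kappa=o(m)$, and so

$$\ell([m])=m\kappa+o_P(m)\quad\text{under }Q_m.\tag{9}$$

*Impossibility.* Let $n\le(1-\epsilon)me^{\kappa-1}$. Every fixed node set $U$ has $\mathbb E_Pe^{\ell(U)}=1$. Under any rule, a union bound and Markov's inequality give

$$\mathbb P\{\ell(S)\ge m\kappa-\epsilon m/2\}\le(eL)^me^{-m\kappa+\epsilon m/2}\le\{(1-\epsilon)e^{\epsilon/2}\}^m\to0.$$

Comparison with (9) shows that $\Delta\to1$.

*Possibility.* Surplus nodes can be discarded at the outset, so we may take $n=\lceil(1+\epsilon)me^{\kappa-1}\rceil$. Lemma 5 gives $\chi^2\le C\kappa/m$. Hence $\chi^2\to0$, $\tau\to0$, $\zeta=O(\kappa e^{-\kappa})\to0$ and $k_0\ge m/(C\kappa)$. It remains to find the numbers $\Gamma_k$ for Lemma 6.

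Fix $s\in(0,1)$ with $(1+s)R^s\le3/2$ and $(1-s)R^{-s}\ge5/6$. A set $U$ of size $k\le m/2$ has $d(U)\le k\kappa/2$. By (4) and (6), with $Q_m$-probability tending to one, all such sets satisfy

$$\ell(U)\le\tfrac34k\kappa+t_k/s=:\log\Gamma_k.$$

Now let $k>m/2$ and $j=m-k$. There are $j(m+k-1)/2$ dyads not contained in $U$, and their total divergence is at least $\frac32j\kappa$. By (5) and (6), with probability tending to one, $\ell([m])-\ell(U)\ge\frac54j\kappa-t_j/s$ for all such $U$. Together with (9), this gives

$$\ell(U)\le k\kappa-\tfrac14j\kappa+t_j/s+\epsilon m/16=:\log\Gamma_k.$$

The first condition of Lemma 6 therefore holds.

For $k_0<k\le m/2$, we use (8), $\log L\ge\kappa-1$ and $m/k\le C\kappa$ to obtain

$$\log\{\Gamma_k\mathbb P(J=k)\}\le k\{-\kappa/4+O(\log\kappa)\}\le-k.$$

For $k>m/2$ we need a finer bound on the overlap. The inequalities $m!\le em(m/e)^m$ and $j!\ge(j/e)^j$ give $[m]_k\le em(m/e)^k(m/j)^j$, where the last factor is one if $j=0$. Also $[n]_k\ge(n-m)^k$, and eventually $e/\tau=e(L-1)\ge e^{\kappa+\epsilon/2}$. The first bound in (8) then yields

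$$\mathbb P(J=k)\le em\,(\tau/e)^ke^{t_j}\le em\exp\{-k(\kappa+\epsilon/2)+t_j\}.$$

With $B=2+2/s$, it follows that

$$\log\{\Gamma_k\mathbb P(J=k)\}\le\log(em)-\frac{\epsilon k}2+\frac{\epsilon m}{16}+j\Big(B\log\frac{em}j-\frac\kappa4\Big).$$

The maximum of the last term over real $j\ge0$ is $Bme^{-\kappa/(4B)}=o(m)$. Since $m<2k$, the right side is eventually at most $-\epsilon k/4$. Lemma 6 now gives $\Delta\to0$. ∎

## B Proof of Theorem 2

For part 1, note that a fixed ordered $k$-tuple of population nodes is reported in the first $k$ positions with probability at most $1/[m]_k$, given $G$. Summing over tuples gives $Q_k\le([n]_k/[m]_k)P_k$. Since $[m]_k\ge(m/e)^k$, we obtain $K(Q)\le en/m$.

For part 2, we start from a simulated sample of $Q$ and replace its nodes by real ones in stages. Write $K=K(Q)$.

### B.1 Artificial nodes

Adjoin to $G$ a set $F$ of $m$ artificial nodes that carries an independent sample from $Q$. Draw the dyads between $F$ and $[n]$ independently from $P(\cdot\mid x_i,x_j)$. The enlarged network $G^*$ has density $(dQ/dP_m)(G^*[F])$ with respect to $P_{m+n}$, and a selection rule can simulate it from $G$.

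Let $W\subseteq[n]$ be a fixed set. A *$(W,t)$-selection with loss $\eta$* is a randomized function $\sigma$ of $G^*[W\cup F]$ with the following properties.

- It fails with probability at most $\eta$.
- If it succeeds, it returns an ordered $m$-tuple of distinct nodes of $W\cup F$, at most $t$ of which are artificial.
- $\mathbb P(\text{success},\,G^*[\sigma]\in\cdot)\le Q(\cdot)$.

Listing $F$ is an $(\emptyset,m)$-selection with loss zero.

### B.2 Halving the number of artificial nodes

**Lemma 7.** *Suppose there is a $(W,t)$-selection with loss $\eta$, where $1\le t\le m$. Let $W'\subseteq[n]\setminus W$ be a fixed set of $\nu\ge Km$ nodes. Then there is a $(W\cup W',\lfloor t/2\rfloor)$-selection with loss*

$$\eta+2\big\{2^t(Km/\nu)^{(t+1)/2}\big\}^{1/2}.$$

*Proof.* If the given selection $\sigma$ fails, we fail. All laws and expectations below are restricted to the event that it succeeds, without renormalization.

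**Step 1: a density bound.** Enlarge the artificial part of $\sigma$ to a $t$-subset of $F$, and list this subset in uniformly random order as $\phi$. Write $G^*[W,\phi]$ for the induced network with $W$ listed first. Let $g$ be its density with respect to $P_{|W|+t}$, which is symmetric in the last $t$ nodes. Let $g_k$ be the marginal density for $W$ and the first $k$ nodes of $\phi$.

For a fixed $k$-tuple $\psi$ in $F$, the law of $G^*[W,\psi]$ is at most $K^kP_{|W|+k}$. Given $G^*$, the probability that $\phi$ begins with $\psi$ is at most $1/[t]_k$. Summing over $\psi$ shows that these densities exist and that

$$g_k\le[m]_kK^k/[t]_k.\tag{10}$$

**Step 2: resampling.** List the nodes of $\phi$ and $W'$ together in uniformly random order, and call this list $V$. The attributes and dyads involving $W'$ have not been examined, so they still follow the population model.

The network $G^*[W,V]$ and the position $\psi$ of $\phi$ in $V$ therefore have joint density $g(G^*[W,\psi])/[t+\nu]_t$, with respect to $P_{|W|+t+\nu}$ and counting measure. The network alone has density

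$$\Xi=\frac1{[t+\nu]_t}\sum_\psi g(G^*[W,\psi]),$$

where the sum is over ordered $t$-tuples of distinct nodes in $V$.

Draw a tuple $\phi'$ with probability proportional to its term in this sum. By Bayes' rule, $G^*[W,\phi']$ has the same law as $G^*[W,\phi]$. The position of $\sigma$ in the list $(W,\phi)$ has a conditional law given $G^*[W,\phi]$. Apply that same kernel to $G^*[W,\phi']$ to obtain a tuple $\sigma'$. Then $G^*[\sigma']$ has the same law as $G^*[\sigma]$, and every artificial node of $\sigma'$ lies in $\phi\cap\phi'$.

Return $\sigma'$ if $|\phi\cap\phi'|\le t/2$, and fail otherwise.

**Step 3: the additional loss.** Let $\Xi_+$ be the part of $\Xi$ from tuples that share more than $t/2$ nodes with $\phi$. The additional failure probability is $\mathbb E[\Xi_+/\Xi]$.

Suppose $\psi$ shares exactly $k$ nodes with $\phi$. Its other nodes lie in $W'$, and integrating them out turns $g$ into $g_k$. The fraction of tuples that contain $k$ specified nodes is $[t]_k/[t+\nu]_k$. By (10),

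$$\mathbb E\,\Xi_+\le\sum_{k>t/2}\binom tk\frac{[m]_kK^k}{[t+\nu]_k}\le2^t(Km/\nu)^{(t+1)/2}.$$

Because $\Xi$ is the density of the network, $\mathbb P(\Xi\le z)\le z$ for all $z>0$. Hence $\mathbb E[\Xi_+/\Xi]\le z+\mathbb E\,\Xi_+/z$. Optimizing over $z$ proves the lemma. ∎

### B.3 Iteration

Apply Lemma 7 successively with $t=m,\lfloor m/2\rfloor,\dots,1$. At stage $t$, use $\nu_t=\lceil64Km\,\delta^{-4/(t+1)}\rceil$ new real nodes. That stage adds at most $2(2^t8^{-t-1}\delta^2)^{1/2}\le2^{-t}\delta$ to the loss, so the total loss is at most $\delta$.

There are at most $1+\log_2m$ stages. The $i$th smallest value of $t$ is at least $2^{i-1}$, so $\sum_t2/(t+1)\le3$. Convexity gives $\delta^{-4/(t+1)}\le1+2\delta^{-2}/(t+1)$. Therefore

$$\sum_t\nu_t\le65Km(\log_2m+4\delta^{-2})\le n.$$

The final tuple contains only real nodes. On failure, select any $m$ real nodes. The law of the reported network on the event of success is at most $Q$ and has mass at least $1-\delta$. Random reordering preserves this, because $Q$ is exchangeable. Hence $\Delta\le\delta$. ∎

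## C Proof of Theorem 3

Write $M=m(m-1)$, $\rho=e^{\mu_0}$ and $D_{ij}=(1,Z_{ij}^T)^T$, and let $p_{ij}$ be the link probability at $\xi_0$. Then

$$I=M\,\mathbb E[p_{ij}(1-p_{ij})D_{ij}D_{ij}^T],$$

and all eigenvalues of $I$ are of order $M\rho$. Put $b_n=\{h/(M\rho)\}^{1/2}$. Then $b_n\to0$, $\sqrt h\,\mathrm{se}_k\asymp b_n$ and $h\ge\log n\to\infty$.

### C.1 Coverage

For each $m$-set $S$, let $\Psi_S=\sum_{i\ne j\in S}(A_{ij}-p_{ij})D_{ij}$ be the score, and let $I_S(\xi)$ be the observed information. There are $e^h$ such sets, and $h=o(M)$. Each entry of $I_S(\xi_0)/\rho$ is a sum of $M$ independent bounded terms. Hoeffding's inequality and a union bound give

$$\max_S\|I_S(\xi_0)-I\|=o_P(M\rho).$$

Let $q$ be a deterministic vector with $q^TIq=1$. The summands of $q^T\Psi_S$ are bounded by $C(M\rho)^{-1/2}$, so Bernstein's inequality gives

$$\mathbb P\Big\{\max_S|q^T\Psi_S|>(1+\epsilon/2)\sqrt{2h}\Big\}\le2\exp\Big\{h-\frac{(1+\epsilon/2)^2h}{1+Cb_n}\Big\}\to0.\tag{11}$$

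In particular, $\max_S\|\Psi_S\|\le CM\rho\, b_n$ with probability tending to one.

Since the covariates are bounded, $I_S(\xi)$ lies between $e^{\pm C\|\xi-\xi_0\|}I_S(\xi_0)$ in the positive semidefinite order. For a sufficiently large constant $C'$, the log-likelihood on the sphere $\|\xi-\xi_0\|=C'b_n$ is therefore below its value at $\xi_0$, for all $S$ at once. By concavity, $\hat\xi$ exists and lies inside this sphere. Expanding the score equation gives, uniformly in $S$,

$$\hat\xi-\xi_0=I^{-1}\Psi_S+o_P(b_n),\qquad I_S(\hat\xi)=I+o_P(M\rho).$$

Part 1 follows from (11) with $q=I^{-1}e_k/\mathrm{se}_k$, where $e_k$ is the $k$th unit vector.

### C.2 Lower bounds

For fixed $\lambda\in(0,1)$, let

$$\xi^\pm=\xi_0\pm\lambda\sqrt{2h}\,I^{-1}e_k/\mathrm{se}_k.$$

Both sequences satisfy Assumption 2, and their $k$th coordinates are $\xi_{0,k}\pm\lambda\sqrt{2h}\,\mathrm{se}_k$. Take the population $P$ to have parameter $\xi^+$ or $\xi^-$, and the target $Q$ to have parameter $\xi_0$. Then $r_{ij}=1+O(b_n)$ uniformly, so Assumption 1 holds and $d\to0$. A second-order expansion of the logistic divergence gives

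$$m\kappa=\tfrac12(1+o(1))(\xi^\pm-\xi_0)^TI(\xi^\pm-\xi_0)=(1+o(1))\lambda^2h.$$

Suppose $L\to\infty$, and take $\lambda=1-\epsilon$. Since $h\sim m\log L$, we have $\kappa\sim\lambda^2\log L$. By Theorem 1, $Q_m$ can be forged from each of the two populations. A valid interval must therefore contain each of $\xi_k^+$ and $\xi_k^-$ with $Q_m$-probability at least $1-\delta-o(1)$. It contains both with probability at least $1-2\delta-o(1)$. Uniform sampling at $\xi_0$ produces exactly $Q_m$, which proves part 2.

Suppose instead that $m/n$ has a limit in $(0,1)$. Then $h\asymp n$ and $\tau$ is bounded, and Lemma 5 gives $\chi^2\le C\lambda^2/n$. Proposition 3 applies with $u\le C\lambda^2$. Choose $\lambda$ small enough that $\Delta<\delta/2$. The same argument then proves part 3. ∎

## D Proofs of Corollary 4 and Proposition 1

**Lemma 8.** *Let Assumption 1 hold, with $L\to\infty$ and $md_{ij}\le C\log L$. Suppose $\kappa_*\le(1-\epsilon)\log L$ with probability tending to one. Then, with $Q_m$-probability tending to one,*

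$$\ell(U)\le(1-\epsilon/2)|U|\log L\quad\text{for all }U\subseteq[m].\tag{12}$$

*Proof.* Condition on attributes for which the bound on $\kappa_*$ holds. For $|U|=k$, apply (4) with $t=t_k$ and $s=8\log(em/k)/(\epsilon\log L)$. Then $t/s=(\epsilon/4)k\log L$, and

$$(1+s)R^s\le(eR)^s=(em/k)^\eta,\qquad\text{where }\ \eta=\frac{8\log(eR)}{\epsilon\log L}\to0.$$

Moreover,

$$\frac{d(U)}{k\log L}\le\min\{1-\epsilon,\,Ck/m\}\le(1-\epsilon)^{1-\eta}(Ck/m)^\eta.$$

Thus eventually $(1+s)R^sd(U)\le(1-3\epsilon/4)k\log L$, uniformly in $U$. The union bound (6) completes the proof. ∎

*Proof of Corollary 4.* For the first claim, let $Q'$ be $Q_m$ conditioned on (12). It is exchangeable and within distance $o(1)$ of $Q_m$. Eventually $Q'_k\le2L^{(1-\epsilon/2)k}P_k$ for every $k$, so $K(Q')\le2L^{1-\epsilon/2}$. Since $L^{\epsilon/2}/\log m\to\infty$, Theorem 2 applies with $\delta=(\log m)^{-1/2}$.

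For the second claim, choose a set $U$ attaining $\kappa_*$, as a function of the attributes. With probability tending to one, $d(U)\ge(1+\epsilon)|U|\log L$, which forces $|U|\ge m/C$. Lemma 5 and Chebyshev's inequality then give $\ell(U)\ge(1+\epsilon/2)|U|\log L$ with $Q_m$-probability tending to one. The probability that the population contains a set of size at least $m/C$ satisfying this last inequality is at most

$$\sum_{k\ge m/C}(eCL)^kL^{-(1+\epsilon/2)k}\to0.$$

Hence $\Delta\to1$. ∎

*Proof of Proposition 1.* Give the population independent uniform labels $x_i\in\{-1,1\}$, which the rule can generate itself. With $\vartheta=(a-b)/(a+b)$, we have

$$r_{ij}=1+\vartheta x_ix_j\frac{A_{ij}-p}{1-p},\qquad\chi^2_{ij}=\frac{\vartheta^2p}{1-p}.$$

So Assumption 1 eventually holds with $R=2$, and $\chi^2_{ij}$ is free of the labels and tends to zero.

Let $\varphi$ be as in Lemma 5. Since $\varphi(1\pm\vartheta)\ge\vartheta^2/4$,

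$$d_{ij}=p\,\varphi(1+\vartheta x_ix_j)+O(\vartheta^2p^2)=(1+o(1))\,p\,\varphi(1+\vartheta x_ix_j).$$

The average of $p\,\varphi(1+\vartheta)$ and $p\,\varphi(1-\vartheta)$ is $2\kappa/m$, so $md_{ij}\le C\kappa$. Each label occurs $(1+o_P(1))m/2$ times, so the row sums $\sum_{j\ne i}d_{ij}$ equal $(2+o_P(1))\kappa$ uniformly in $i$. Now $\kappa_*$ lies between $d([m])/m$ and half the largest row sum. Hence both $\kappa_*$ and $d([m])/m$ equal $(1+o_P(1))\kappa$.

Suppose $\kappa\le(1-\epsilon)\log L$. Lemma 8, applied with $\epsilon/2$, gives the first condition of Lemma 6 with $\Gamma_k=L^{(1-\epsilon/4)k}$. Since $m\chi^2\le C\log L$, we have $\zeta\to0$ and $k_0\ge m/(C\log L)$. For $k>k_0$, (8) gives

$$\Gamma_k\mathbb P(J=k)\le(CL^{-\epsilon/4}\log L)^k\le e^{-k}.$$

Lemma 6 yields $\Delta\to0$.

Suppose $\kappa\ge(1+\epsilon)\log L$. Let $T$ be the maximum of $\ell([m])$ over all $2^m$ labellings, which depends only on the reported graph. Under the block model, evaluating at the true labels and using Lemma 5 gives $T\ge(1+\epsilon/2)m\log L$ with probability tending to one. Under any selection rule, this event has probability at most

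$$2^m\binom nmL^{-(1+\epsilon/2)m}\le(2eL^{-\epsilon/2})^m\to0.$$

Hence $\Delta\to1$. ∎
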